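\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Leb}{\mathcal{L}^m}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{\textsc{The Flow Limit of Reflect-Reflect-Relax Through Junctions: Existence for Divide and Concur, Failure for Two Finite Sets}}
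\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We ask whether the Reflect-Reflect-Relax (RRR) algorithm has a flow limit on discrete problems, where trajectories slide into junctions of many domains and Filippov solutions need not be unique. The answer depends on the formulation.

Suppose that one set is finite and the other is affine, as in \emph{divide and concur}, and that a generic angle condition holds. We prove that from almost every starting point the iterates with step $\eps$ follow a unique Filippov solution with error $O(\eps)$, \emph{through junctions of every order}, on a time interval independent of the starting point. After an arbitrarily small random perturbation, convergence holds for all time and rescaled solution times converge. No perturbation is needed when no wall attracts, which covers random binary linear systems of equation density below $1/2$. An example shows that it cannot be omitted in general.

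For two finite sets the flow limit conjecture is \emph{false}. On an open set of instances in $\R^3$, RRR finds the solution from a fixed ball for every small $\eps$, but the rescaled solution time has no limit, in distribution or in mean. It can oscillate by an arbitrarily large factor.
\end{abstract}

\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 37N40; Secondary 34A36, 34A60, 65K10.

\noindent{\bfseries Keywords:} Reflect-Reflect-Relax, flow limit, divide and concur, Filippov solutions, almost everywhere uniqueness

\section{Introduction}

The RRR algorithm is the Douglas--Rachford iteration with a relaxation parameter $\eps$. It is used as a general solver for hard discrete problems, from bit retrieval to the training of Boolean networks \cite{ElserBit,ElserBook,ElserLal}. Such problems are commonly posed in divide-and-concur form \cite{GravelElser}: one set imposes the constraints on separate copies of the variables, and a linear subspace makes the copies agree.

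Elser observed that the iteration count, multiplied by $\eps$, tends to stabilize as $\eps\downarrow0$, and attributed this to an underlying flow \cite{ElserTalk,ElserBook}. We refer to the assertion that trajectories and solution times converge in the time scale $t=k\eps$ as the \emph{flow limit conjecture}, a name taken from Krishan Lal \cite{Lal}. For discrete sets, the approximation theorem of that paper \cite[Theorem~3.3]{Lal} assumes that the trajectory meets finitely many interfaces and keeps a positive distance from every junction of three or more domains. Junctions form a null set, but sliding carries open sets of trajectories into them. The existence of the flow limit is therefore decided at the junctions.

The standard theories do not settle this question. Convergence of Euler schemes for differential inclusions is usually derived from uniqueness, typically through a one-sided Lipschitz condition \cite{DontchevLempio,Filippov}. Sharp perturbation bounds are known for polyhedral convex gradient flows \cite{STG}. Both settings exclude repelling walls. Almost everywhere theories, such as those for $BV$ fields \cite{Ambrosio} and for best-response dynamics in potential games \cite{SMK}, require that volume is not collapsed, which excludes attracting walls. The RRR field generally has walls of both kinds.

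Our starting point is that, when one set is affine, the discontinuous part of the field is monotone for an \emph{indefinite} quadratic form. The initial value problem is then ill posed in both directions of time. We show that a mixed problem is well posed instead: prescribe the component normal to the affine set at the initial time, and the tangential component at the final time. A volume argument transfers this stability to almost every initial value.

\paragraph{Contributions and scope.}
Items (i)--(iii) concern a finite set and an affine subspace under Assumption~\ref{ass:angle}. Every finite constraint satisfaction problem has a divide-and-concur form that satisfies this assumption for almost all metric weights (Lemma~\ref{lem:generic}).

\begin{enumerate}[(i)]
\item \textbf{The flow limit through arbitrary junctions.} There is $\tau>0$ such that, from almost every starting point, the Filippov solution on $[0,\tau]$ is unique and RRR approximates it with error $O(\eps)$. Nothing is assumed about the trajectory (Theorem~\ref{thm:local}).

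\item \textbf{Global flow limits and solution times.} The error is $O(\eps)$ on every bounded time interval if the iterate is displaced by an arbitrarily small random vector once every $\tau$ units of time. It is also $O(\eps)$ for unperturbed RRR if no wall attracts. In both cases rescaled solution times converge (Theorem~\ref{thm:global}, Corollaries~\ref{cor:time} and~\ref{cor:classes}).

\item \textbf{Necessity of the perturbation.} For a line and five points in the plane, unperturbed RRR can fail to have a global flow limit from almost every point of an open set (Theorem~\ref{thm:planar}).

\item \textbf{Robust failure for two finite sets.} For an open set of instances with four and five points in $\R^3$, the rescaled solution time does not converge even in distribution, and the conclusion of (i) fails for every $\tau>0$ (Theorem~\ref{thm:finite}).
\end{enumerate}

The positive results concern the existence of the limit. They do not assert that the flow finds a solution, so a limiting solution time may be infinite.

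\section{Preliminaries}

\subsection{The iteration and its two discrete settings}

Let $A,B\subset\R^m$ be nonempty closed sets. RRR with step $\eps\in(0,1]$ is
\begin{equation}\label{eq:rrr}
x_{k+1}=x_k+\eps(b_k-a_k),\qquad a_k\in P_A(x_k),\quad b_k\in P_B(2a_k-x_k).
\end{equation}
Ties may be broken arbitrarily. We write $x^\eps$ for the piecewise linear curve with $x^\eps(k\eps)=x_k$, $\Ball(x,r)$ for a closed ball, and $\Leb$ for Lebesgue measure. We consider two settings.

\begin{itemize}
\item \textbf{(DC) Divide and concur.} $A$ is finite and $B$ is an affine subspace.
\item \textbf{(FF) Two finite sets.} Both $A$ and $B$ are finite. This is case (S2) of \cite{Lal}.
\end{itemize}

Until Section~\ref{sec:finite} we work in (DC). Write $B=b_0+L$ with $L$ linear and $b_0\perp L$. Let $P$ and $Q$ be the orthogonal projectors onto $L$ and $L^\perp$, and put
\[
R:=P-Q,\qquad q(\xi):=\tfrac12\ip{\xi}{R\xi}=\tfrac12\|P\xi\|^2-\tfrac12\|Q\xi\|^2 .
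\]
The matrix $R$ is symmetric and orthogonal. The iteration \eqref{eq:rrr} becomes
\begin{equation}\label{eq:dc}
x_{k+1}=x_k+\eps\,(Ra_k-Px_k+b_0),\qquad a_k\in P_A(x_k).
\end{equation}
If the two sets are used in the opposite order, the reflected iterates $2P_Bx_k-x_k$ satisfy \eqref{eq:dc} (cf.\ \cite{BauschkeMoursi}). Our results for (DC) therefore cover both orders.

\subsection{Walls and principal angles}

A \emph{wall} is a common $(m-1)$-dimensional face of the Voronoi cells of two points $a,a'\in A$. Let $\Nn$ be the finite set of unit normals $\pm(a-a')/\|a-a'\|$ of all walls. Let $\mathcal V$ be the family of subspaces spanned by subsets of $\Nn$.

Across a wall with normal $n$, the normal velocity in \eqref{eq:dc} jumps by $\|a-a'\|\ip{n}{Rn}$. The wall can attract trajectories from both sides only if $q(n)<0$, and can repel them on both sides only if $q(n)>0$.

\begin{assumption}[Angle condition]\label{ass:angle}
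No $V\in\mathcal V$ has a principal angle with $L$ equal to $\pi/4$.
\end{assumption}

Let $\Pi_V$ be the orthogonal projector onto $V$. The condition says that $1/2$ is not an eigenvalue of $\Pi_VP\Pi_V$, or equivalently of $P\Pi_VP$. The first form is equivalent to
\begin{equation}\label{eq:split}
\R^m=RV\oplus V^\perp .
\end{equation}
If the columns of $E$ form a basis of $L$, the second form is equivalent to
\begin{equation}\label{eq:det}
\det\bigl(E^\top(2\Pi_V-\Id)E\bigr)\neq0 .
\end{equation}

\begin{lemma}[The angle condition is generic]\label{lem:generic}
\leavevmode
\begin{enumerate}[(i)]
\item For every finite $A$, Assumption~\ref{ass:angle} holds for almost every $L$ of any given dimension.
\item Consider the problem of finding $y\in\R^d$ with $E_jy\in A_j$ for $j=1,\dots,N$, where the $A_j$ are finite, the $E_j$ are linear, and $E_1=\Id$. Its divide-and-concur form with weights $\omega_j>0$,
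\[
A=\prod_j\sqrt{\omega_j}\,A_j,\qquad B=\bigl\{(\sqrt{\omega_j}\,E_jy)_j : y\in\R^d\bigr\},
\]
satisfies Assumption~\ref{ass:angle} for all $\omega$ outside the zero set of a nonzero polynomial.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For each of the finitely many $V$, the determinant in \eqref{eq:det} is a polynomial in $E$. It equals $\pm1$ when the columns of $E$ are orthonormal eigenvectors of $\Pi_V$.

(ii) The Voronoi cells of $A$ are products. Hence each wall normal lies in a single factor, $\mathcal V$ does not depend on $\omega$, and each $\Pi_V$ is block diagonal, with blocks $\Pi_j$. The determinant in \eqref{eq:det} is $\det\sum_j\omega_jE_j^\top(2\Pi_j-\Id)E_j$. This polynomial equals $\pm1$ at $\omega=(1,0,\dots,0)$.
\end{proof}

In (ii), $A_1$ may be the domain of the variables, such as $\{0,1\}^d$, and the other $E_j$ may select the variables of the individual constraints.

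We need the following form of the monotonicity of $P_A$.

\begin{lemma}[Monotonicity wall by wall]\label{lem:cone}
If $a\in P_A(y)$ and $a'\in P_A(y')$, then $a-a'$ lies in the convex cone $\cone\{n\in\Nn:\ip{n}{y-y'}\ge0\}$.
\end{lemma}

\begin{proof}
Choose $\tilde y$ near $y$ and $\tilde y'$ near $y'$, interior to the cells of $a$ and $a'$. For a generic choice, the segment from $\tilde y'$ to $\tilde y$ avoids all faces of codimension at least two and crosses walls transversally. Then $a-a'$ is the sum of the jumps of $P_A$ along the segment. Each jump is a positive multiple of some $n\in\Nn$ with $\ip{n}{\tilde y-\tilde y'}>0$. Since $\Nn$ is finite, this implies $\ip{n}{y-y'}\ge0$ once $\tilde y,\tilde y'$ are close enough to $y,y'$.
\end{proof}

\subsection{Filippov solutions and approximate solutions}

Each Voronoi cell is the closure of its interior. The Filippov regularization of the field in \eqref{eq:dc} is therefore
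\begin{equation}\label{eq:flow}
\dot x\in R\,\co P_A(x)-Px+b_0 .
\end{equation}
Solutions exist for all $t\ge0$ from every point \cite[\S7]{Filippov}.

\begin{definition}[Approximate solutions]
Let $\eta>0$. An absolutely continuous curve $x$ is an \emph{$\eta$-solution} if there are measurable functions $a,e$ such that, for almost every $t$,
\[
\dot x(t)=Ra(t)-Px(t)+b_0+e(t),\qquad a(t)\in\co P_A\bigl(\Ball(x(t),\eta)\bigr),\quad \|e(t)\|\le\eta .
\]
\end{definition}

We use three kinds of approximate solutions. Put $\bar a:=\max_{a\in A}\|a\|$.
\begin{enumerate}[(a)]
\item A Filippov solution is an $\eta$-solution for every $\eta>0$.
\item Since $Px_{k+1}=(1-\eps)Px_k+\eps Pa_k$, the speed of $x^\eps$ is at most $H:=2\bar a+\|x_0\|+\|b_0\|$. Hence $x^\eps$ is an $H\eps$-solution.
\item Let $p_\eta$ be the convolution of $P_A$ with a smooth probability density supported in $\Ball(0,\eta)$. The field $v_\eta(x):=Rp_\eta(x)-Px+b_0$ is smooth and globally Lipschitz, and its orbits are $\eta$-solutions.
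\end{enumerate}

\section{Main Results}

Throughout this section we assume (DC) and Assumption~\ref{ass:angle}.

\subsection{A coercivity inequality for an indefinite form}

The difference of two solutions is driven by vectors $Rn$ for which the difference lies on the positive side of $n$. We first study such curves by themselves. For $V\in\mathcal V$ and $\eta>0$, call an absolutely continuous curve $\xi$ \emph{$(V,\eta)$-admissible} if, almost everywhere,
\[
\dot\xi=\sum_{n\in\Nn\cap V}\lambda_nRn,
\qquad
\lambda_n>0\ \Rightarrow\ \ip{n}{\xi}\ge-\eta,
\]
with integrable coefficients $\lambda_n\ge0$.

The next lemma says that such a curve cannot move without increasing $q$. Its error term depends neither on the length of the curve nor on the number of switches. For $R=-\Id$ it is a relative of the inequality of Kirchheim, Kopeck\'a and M\"uller for products of orthogonal projections \cite{KKM} and of the perturbation bound in \cite{STG}.

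\begin{lemma}[Coercivity]\label{lem:coercive}
There are $c,C>0$, depending only on $\Nn$ and $L$, such that for all $V\in\mathcal V$ and $\eta>0$, every $(V,\eta)$-admissible curve on an interval $[s,t]$ satisfies
\begin{equation}\label{eq:coercive}
q(\xi(t))-q(\xi(s))\ \ge\ c\,\|\xi(t)-\xi(s)\|^2-C\eta^2 .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $\dim V$. The case $V=\{0\}$ is trivial. Suppose that \eqref{eq:coercive} holds with constants $c_0\le1\le C_0$ for all proper subspaces of $V$ that belong to $\mathcal V$.

\emph{Step 1 (reduction).}
The summands in \eqref{eq:split} are orthogonal for the bilinear form $\ip{\cdot}{R\,\cdot}$. The $V^\perp$-component of $\xi$ is constant and does not affect $\ip{n}{\xi}$ for $n\in V$. We may therefore assume that $\xi$ takes values in $RV$.

If a subset of $\Nn\cap V$ spans $V$, the maximum of $|\ip{n}{\cdot}|$ over that subset is a norm on $RV$, by \eqref{eq:split}. Hence there is $\gamma\in(0,1]$ such that, for every nonzero $y\in RV$,
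\[
W(y):=\operatorname{span}\{n\in\Nn\cap V:\ |\ip{n}{y}|<\gamma\|y\|\}
\]
is a proper subspace of $V$. Put
\[
\theta:=\frac{\gamma}{2C_0+2}\le\frac\gamma4,\qquad K:=\frac1\theta\sqrt{\frac{8C_0}{c_0}} .
\]

\emph{Step 2 (a short piece).}
Let $\xi_0=\xi(s_0)$ have norm $M\ge K\eta$, and set $W=W(\xi_0)$. For $r\ge s_0$ write $\xi(r)=\xi_0+\xi_1(r)+\xi_2(r)$, where $\xi_1$ is the integral from $s_0$ of the terms with $n\in W$, and $\xi_2$ is the integral of the other terms. Put
\[
\sigma(r):=\int_{s_0}^r\sum_{n\notin W}\lambda_n\ \ge\ \|\xi_2(r)\| .
\]
Suppose that $\|\xi_1\|+\sigma\le\theta M$ on $[s_0,s_1]$.

If $n\notin W$ and $\lambda_n>0$ on a subset of $[s_0,s_1]$ of positive measure, then $\ip{n}{\xi_0}\ge-\eta-\theta M>-\gamma M$. By the definition of $W$, this forces $\ip{n}{\xi_0}\ge\gamma M$. Thus $\ip{R\xi_0}{\xi_2}\ge\gamma M\sigma$. Moreover, the curve $\xi_0+\xi_1$ is $(W,\eta+\sigma(s_1))$-admissible on $[s_0,s_1]$. Evaluating at $s_1$ and using the induction hypothesis, we get
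\begin{align}
q(\xi(s_1))-q(\xi_0)
&=\bigl[q(\xi_0+\xi_1)-q(\xi_0)\bigr]+\ip{R\xi_0}{\xi_2}+\ip{R\xi_1}{\xi_2}+q(\xi_2)\notag\\
&\ge c_0\|\xi_1\|^2-2C_0\eta^2-2C_0\sigma^2+\gamma M\sigma-\theta M\sigma\notag\\
&\ge c_0\|\xi_1\|^2+\theta M\sigma-2C_0\eta^2\notag\\
&\ge \tfrac12c_0\,(\|\xi_1\|+\sigma)^2-2C_0\eta^2 .\label{eq:piece}
\end{align}
The last two inequalities use $\sigma\le\theta M$. Call the piece $[s_0,s_1]$ \emph{complete} if $\|\xi_1\|+\sigma=\theta M$ at $s_1$. By the choice of $K$, the form $q$ increases by at least $c_0\theta^2M^2/4$ over a complete piece.

\emph{Step 3 (curves that avoid a small ball).}
Suppose $\|\xi\|\ge K\eta$ on $[s,t]$. Starting from $s$, cut off complete pieces for as long as possible. Each has $\int\sum_n\lambda_n\ge\theta K\eta$, so there are finitely many, followed by at most one incomplete piece. We claim that
\begin{equation}\label{eq:outside}
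q(\xi(t))-q(\xi(s))\ge c_1\|\xi(t)-\xi(s)\|^2-2C_0\eta^2,\qquad c_1:=c_0\theta^2/36 .
\end{equation}
If there is no complete piece, this follows from \eqref{eq:piece}. Otherwise let $M_*$ be the largest initial norm of a complete piece. Then $\|\xi(s)\|\le M_*$ and $\|\xi(t)\|\le(1+\theta)^2M_*\le2M_*$, while the total increase of $q$ is at least $c_0\theta^2M_*^2/4-2C_0\eta^2$. This proves \eqref{eq:outside}.

\emph{Step 4 (general curves).}
If $\xi$ meets $\Ball(0,K\eta)$, let $s'$ and $t'$ be the first and last times at which it does. Then \eqref{eq:outside} holds on $[s,s']$ and on $[t',t]$, trivially so if an interval is a point. Also $\|\xi(t')-\xi(s')\|\le2K\eta$ and $|q(\xi(t'))-q(\xi(s'))|\le K^2\eta^2$. Adding the three contributions gives \eqref{eq:coercive} with $c=c_1/3$ and $C=4C_0+5K^2$.
\end{proof}

\subsection{Stability under mixed boundary data}

For a curve $x$ on $[0,\tau]$, define its \emph{mixed data} by
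\[
Z(x):=Qx(0)+Px(\tau)\in\R^m .
\]
They play the role that Minty's coordinates \cite{Minty} play for a monotone relation.

\begin{lemma}[Two-point estimate]\label{lem:twopoint}
There are $\tau_0\in(0,1]$ and $C_1>0$, depending only on $\Nn$ and $L$, such that for $0<\tau\le\tau_0$ any two $\eta$-solutions $x,x'$ on $[0,\tau]$ satisfy
\begin{equation}\label{eq:twopoint}
\sup_{[0,\tau]}\|x-x'\|\le C_1\bigl(\|Z(x)-Z(x')\|+\eta\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau\le1$, $d:=x-x'$ and $M:=\sup\|d\|$. Define
\[
\xi(t):=d(0)+\int_0^tR(a-a'),\qquad\text{so that}\qquad\|\xi-d\|\le\tau M+2\eta .
\]
Put $\eta':=\tau M+4\eta$. By Lemma~\ref{lem:cone} and convexity,
\[
a(t)-a'(t)\in\cone\{n\in\Nn:\ip{n}{d(t)}\ge-2\eta\}\subseteq\cone\{n\in\Nn:\ip{n}{\xi(t)}\ge-\eta'\}.
\]
By Carath\'eodory's theorem, a linearly independent set of generators suffices. Taking the first suitable set in a fixed list gives bounded measurable coefficients. So $\xi$ is $(\operatorname{span}\Nn,\eta')$-admissible.

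Let $Y:=\|Z(x)-Z(x')\|+\eta'$. Then $\|Q\xi(0)\|\le Y$ and $\|P\xi(\tau)\|\le Y$, whence
\[
q(\xi(0))\ge\tfrac12\|\xi(0)\|^2-Y^2,\qquad q(\xi(\tau))\le\tfrac12Y^2 .
\]
Apply Lemma~\ref{lem:coercive} on $[0,t]$ and on $[t,\tau]$, and add. This gives
\[
c\,\|\xi(t)-\xi(0)\|^2+\tfrac12\|\xi(0)\|^2\le\bigl(2C+\tfrac32\bigr)Y^2 .
\]
Hence $M\le C'Y=C'\bigl(\|Z(x)-Z(x')\|+\tau M+4\eta\bigr)$, where $C'\ge1$ depends only on $c$ and $C$. Take $\tau_0=1/(2C')$ and $C_1=8C'$.
\end{proof}

\subsection{The flow limit through junctions}

From now on fix $\tau\in(0,\tau_0]$. Let $\Sol_\eta(x_0)$ be the set of $\eta$-solutions on $[0,\tau]$ that start in $\Ball(x_0,\eta)$, with the supremum metric.

\begin{theorem}[Almost everywhere existence of the flow limit]\label{thm:local}
Assume (DC) and Assumption~\ref{ass:angle}. There are a Borel set $G\subseteq\R^m$ with null complement and a function $K\colon G\to(0,\infty)$ such that
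\begin{equation}\label{eq:stable}
\diam\Sol_\eta(x_0)\le K(x_0)\,\eta\qquad\text{for all }x_0\in G,\ \eta\in(0,1].
\end{equation}
For each bounded $\Omega$ and all $s>0$ we have $\Leb\{x_0\in G\cap\Omega:K(x_0)>s\}\le C_\Omega/s$.

In particular, for $x_0\in G$ the Filippov solution $x$ from $x_0$ is unique on $[0,\tau]$, and every RRR orbit from $x_0$ satisfies
\[
\sup_{t\in[0,\tau]}\|x^\eps(t)-x(t)\|=O(\eps)\qquad(\eps\downarrow0).
\]
\end{theorem}

\begin{proof}
\emph{Step 1 (the initial point as a function of the mixed data).}
Let $\zeta\in\R^m$ and $\eta>0$. For $u\in L$, the orbit $y$ of $v_\eta$ with $y(0)=Q\zeta+u$ satisfies
\[
Py(\tau)=e^{-\tau}u+\int_0^\tau e^{s-\tau}Pp_\eta(y(s))\,ds .
\]
The integral is continuous in $u$ and has norm at most $\bar a$. By Brouwer's theorem, some $u$ gives $Py(\tau)=P\zeta$. Denote such an orbit by $y_{\eta,\zeta}$. Then $Z(y_{\eta,\zeta})=\zeta$ and $\|\zeta\|\le\|y_{\eta,\zeta}(0)\|+\bar a$.

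By \eqref{eq:twopoint}, the limit $\Psi(\zeta):=\lim_{\eta\downarrow0}y_{\eta,\zeta}(0)$ exists, $\Psi$ is Lipschitz, and every $\eta$-solution $x$ satisfies
\begin{equation}\label{eq:Psi}
\|x(0)-\Psi(\zeta)\|\le C_1\bigl(\|Z(x)-\zeta\|+\eta\bigr)\qquad\text{for all }\zeta\in\R^m .
\end{equation}
Since $\|\zeta\|\le\|\Psi(\zeta)\|+\bar a$, the Borel measure $\mu:=\Leb\circ\Psi^{-1}$ is finite on bounded sets.

\emph{Step 2 (connectedness).}
Let $x\in\Sol_\eta(x_0)$. For $s\in[0,\tau]$, follow $x$ up to time $s$ and the flow of $v_\eta$ afterwards. This gives a continuous path in $\Sol_\eta(x_0)$ from $x$ to the orbit of $v_\eta$ starting at $x(0)$. Any two such orbits are joined by moving the initial point inside $\Ball(x_0,\eta)$. Hence $\Gamma:=Z(\Sol_\eta(x_0))$ is path connected.

\emph{Step 3 (volume).}
Let $\Gamma_\eta$ be the open $\eta$-neighborhood of $\Gamma$, and let $\zeta,\zeta'$ be distinct points of $\Gamma$. Every hyperplane that is orthogonal to the segment $[\zeta,\zeta']$ and meets it also meets $\Gamma$. Its intersection with $\Gamma_\eta$ therefore contains an $(m-1)$-dimensional ball of radius $\eta$. By Fubini's theorem,
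\[
\Leb(\Gamma_\eta)\ge c_m\,\eta^{m-1}\diam\Gamma
\]
with $c_m>0$. On the other hand, \eqref{eq:Psi} gives $\Psi(\Gamma_\eta)\subseteq\Ball(x_0,C_2\eta)$ with $C_2=2C_1+1$. Thus $\Leb(\Gamma_\eta)\le\mu(\Ball(x_0,C_2\eta))$. Combining these bounds with \eqref{eq:twopoint} yields \eqref{eq:stable} with
\[
K(x_0):=C_1+\frac{C_1}{c_m}\sup_{0<\eta\le1}\frac{\mu(\Ball(x_0,C_2\eta))}{\eta^m}.
\]
Apply the Hardy--Littlewood weak type inequality to the restriction of $\mu$ to a large ball. It gives the stated tail bound, so $K<\infty$ almost everywhere.

The last assertion follows because $\Sol_\eta(x_0)$ contains every Filippov solution from $x_0$ for every $\eta$, and contains $x^\eps$ for $\eta=H\eps$.
\end{proof}

\section{Global flow limits and solution times}

\subsection{Continuation to all times}

Let $\Phi\colon G\to\R^m$ be the time-$\tau$ map of \eqref{eq:flow}. By \eqref{eq:stable} it is the pointwise limit of the time-$\tau$ maps $\Phi_\eta$ of $v_\eta$, so it is Borel. The only obstacle to iterating Theorem~\ref{thm:local} is that sliding may compress a set of positive measure into the null set $\R^m\setminus G$.

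Given vectors $\chi_1,\chi_2,\dots$ that do not depend on $\eps$, \emph{RRR with kicks $\chi_j$} adds $\chi_j$ to the iterate of index $k_j:=\lceil j\tau/\eps\rceil$ and otherwise follows \eqref{eq:dc}. The corresponding flow solves \eqref{eq:flow} on each interval $[j\tau,(j+1)\tau)$ and jumps by $\chi_j$ at time $j\tau$.

\begin{theorem}[Global flow limit]\label{thm:global}
Assume (DC), Assumption~\ref{ass:angle}, and one of the following.
\begin{enumerate}[(a)]
\item The $\chi_j$ are independent random vectors, each with a density.
\item All $\chi_j$ are zero, and $q(n)\ge0$ for every $n\in\Nn$.
\end{enumerate}
Then for almost every $x_0$, and almost surely in case (a), the flow trajectory $x$ from $x_0$ is unique on $[0,\infty)$, and for every $T>0$,
\begin{equation}\label{eq:global}
\max_{k\eps\le T}\|x_k-x(k\eps)\|=O(\eps)\qquad(\eps\downarrow0).
\end{equation}
The implied constant may depend on $T$, $x_0$ and the kicks.
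\end{theorem}

In (a), $\chi_j$ may be uniform on $\Ball(0,2^{-j}r)$, so that the total size of all kicks is at most any prescribed $r>0$.

\begin{proof}
Put $y_0:=x_0$ and $y_{j+1}:=\Phi(y_j)+\chi_{j+1}$, for as long as $y_j\in G$.

\emph{Step 1 (it suffices that every $y_j$ lies in $G$).}
Uniqueness then follows by applying Theorem~\ref{thm:local} on successive intervals. Suppose $\|x_{k_j}-y_j\|=O(\eps)$, which holds for $j=0$. The interpolated orbit of \eqref{eq:dc} started at $x_{k_j}$ belongs to $\Sol_\eta(y_j)$ for some $\eta=O(\eps)$. By \eqref{eq:stable}, it stays within $O(\eps)$ of the Filippov solution from $y_j$ for time $\tau$. Speeds are bounded and $|k_j\eps-j\tau|<\eps$. Hence \eqref{eq:global} holds for $k_j\le k<k_{j+1}$, and $\|x_{k_{j+1}}-y_{j+1}\|=O(\eps)$. Induction completes the step.

\emph{Step 2 (case (a)).}
Conditionally on $y_j\in G$, the point $y_{j+1}$ has a density. It therefore lies in $G$ almost surely.

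\emph{Step 3 (case (b)).}
We use a divergence bound, as in \cite{SMK}. In the sense of distributions,
\[
\operatorname{div}(RP_A)=\sum_F\|a_F-a_F'\|\,\ip{n_F}{Rn_F}\,\mathcal H^{m-1}|_F\ \ge0,
\]
where $F$ runs over the walls, $a_F,a_F'$ are the two adjacent points and $n_F$ is a unit normal. So $\operatorname{div}v_\eta\ge-m$, and the diffeomorphism $\Phi_\eta$ has Jacobian at least $e^{-m\tau}$. For open $O$, Fatou's lemma gives
\[
\Leb(\Phi^{-1}(O))\le\liminf_{\eta\downarrow0}\Leb(\Phi_\eta^{-1}(O))\le e^{m\tau}\Leb(O).
\]
Thus preimages of null sets under $\Phi$ are null. For almost every $x_0$, all $y_j$ lie in $G$.
\end{proof}

\subsection{Solution times}

The gap $\|b_k-a_k\|$ is a discontinuous function of $x_k$ and chatters during sliding. We therefore measure progress by a Lipschitz residual $\rho\colon\R^m\to[0,\infty)$. A natural choice is $\rho(x)=\dist(P_Bx,A)$. Once this is smaller than $\min_{a\in A\setminus B}\dist(a,B)$, any point of $P_A(P_Bx)$ solves the problem. Define
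\[
T^*_\delta:=\inf\{t\ge0:\rho(x(t))\le\delta\},\qquad
t^*_\delta(\eps):=\inf\{k\eps:\rho(x_k)\le\delta\}.
\]

\begin{corollary}[Convergence of solution times]\label{cor:time}
Suppose that the conclusion of Theorem~\ref{thm:global} holds for the trajectory $x$. Then, for almost every $\delta>0$, $t^*_\delta(\eps)\to T^*_\delta$ in $[0,\infty]$. If $T^*_\delta<\infty$, the number of iterations is $T^*_\delta/\eps+O(1)$.
\end{corollary}

\begin{proof}
Let $\delta_0:=\inf_t\rho(x(t))$. For $\delta<\delta_0$ we have $T^*_\delta=\infty$, and \eqref{eq:global} gives $t^*_\delta(\eps)\to\infty$. Now let $\delta>\delta_0$. When $\eps<\tau$, every time is within $\eps$ of a grid time in the same interval $[j\tau,(j+1)\tau)$. So \eqref{eq:global} gives, for some $C$ and all small $\eps$,
\[
T^*_{\delta+C\eps}\le t^*_\delta(\eps)\le T^*_{\delta-C\eps}+2\eps .
\]
On $(\delta_0,\infty)$ the function $\delta\mapsto T^*_\delta$ is finite and monotone, hence differentiable almost everywhere. At each point of differentiability, $t^*_\delta(\eps)=T^*_\delta+O(\eps)$.
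\end{proof}

\begin{corollary}[Two classes that need no perturbation]\label{cor:classes}
The conclusions of Theorem~\ref{thm:global} and Corollary~\ref{cor:time} hold for unperturbed RRR, from almost every starting point, in the following cases.
\begin{enumerate}[(i)]
\item $A=\{\pm1\}^m$ and $B=\{x:Mx=h\}$, where $M$ is an $r\times m$ standard Gaussian matrix, $\kappa>0$ and $1\le r\le(\frac12-\kappa)m$. The conclusions hold for all $h$, with probability at least $1-me^{-\kappa^2m}$ over $M$.
\item The sets are $\{(a,2a):a\in A\}$ and $B\times\R^m$, where $A$ is any finite set and $B$ is any affine subspace of $\R^m$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Assumption~\ref{ass:angle} holds almost surely by Lemma~\ref{lem:generic}, and $\Nn=\{\pm e_i\}$. The variable $\|Qe_i\|^2$ is distributed as $X/(X+Y)$, with $X\sim\chi^2_r$ and $Y\sim\chi^2_{m-r}$ independent. Hence
\[
\Prob\bigl(q(e_i)<0\bigr)\le\mathbb E\,e^{\kappa(X-Y)}=(1-2\kappa)^{-r/2}(1+2\kappa)^{-(m-r)/2}\le e^{-\kappa^2m},
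\]
by the inequality $(1-s)\log(1-s)+(1+s)\log(1+s)\ge s^2$. Take a union bound.

(ii) All wall normals lie in the subspace $\{(y,2y)\}$. On it the quadratic form of the lifted problem equals $q(y)+2\|y\|^2$, which is positive definite. This gives both Assumption~\ref{ass:angle} and hypothesis (b).
\end{proof}

By (ii), every finite constraint satisfaction problem has an equivalent formulation in which unperturbed RRR has a global flow limit almost everywhere. The lift changes the dynamics, and we make no claim about its efficiency.

\subsection{The perturbation cannot be omitted}

\begin{theorem}[A line and five points]\label{thm:planar}
Let $B=\R\times\{0\}$, and let $A$ consist of $(100,0)$ and
\[
a_1=(2,17),\quad a_2=(2,-5),\quad a_3=(10,1),\quad a_4=a_3+\tfrac25(4-\log20)\,(2,1).
\]
Then Assumption~\ref{ass:angle} holds. For almost every $x_0$ near $(-1,6)$, there is a time $t$ at which $x^\eps(t)$ has no limit as $\eps\downarrow0$.
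\end{theorem}

\begin{proof}
We have $a_4\approx(10.80,1.40)$. No difference of two points of $A$ has slope $\pm1$, so the assumption holds. Write $x=(u,w)$. In the cell of $a=(a^u,a^w)$, the velocity is $(a^u-u,-a^w)$.

\emph{Step 1 (sliding to a vertex).}
The cells of $a_1,a_2,a_3$ meet at $(0,6)$. Near this point, the cell of $a_3$ is the wedge
\begin{equation}\label{eq:wedge}
u\ge2(w-6),\qquad 4u+3(w-6)\ge0,
\end{equation}
which lies in $\{u\ge0\}$. While $u_k<0$, the orbit uses $a_1$ if $w_k>6$ and $a_2$ if $w_k<6$. So $u_k=2-(2-u_0)(1-\eps)^k$. The quantity $(w_k-6)/\eps$ increases by $5$ modulo $22$ at each step, and it enters and remains in $[-17,5]$.

The first index with $u_k\ge0$ is $k=\lceil\kappa\rceil$, where
\[
\kappa=\frac{t_0}{|\log(1-\eps)|}=\frac{t_0}{\eps}-\frac{t_0}2+O(\eps),\qquad t_0:=\log(1-u_0/2).
\]
Write $x_k=(0,6)+\eps(\alpha,\beta)$ for this index. Then
\[
\alpha=2(k-\kappa)+O(\eps),\qquad \beta\equiv(w_0-6)/\eps+5k\pmod{22}.
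\]
For almost every $x_0$, the numbers $t_0$ and $w_0-6$ are rationally independent. By Kronecker's theorem, $(\alpha,\beta)$ then accumulates at every point of $(0,2)\times(-17,5)$ as $\eps\downarrow0$. Choose two sequences of steps along which it tends to $(1,0)$ and to $(1.8,-2)$. In both cases $x_k$ is eventually interior to the wedge.

\emph{Step 2 (grazing a repelling wall).}
Measure time $t\le4$ from index $k$. While the orbit uses $a_3$, we have $u=10-(10-\eps\alpha)(1-\eps)^{t/\eps}$ and $w=6+\eps\beta-t$. The inequalities \eqref{eq:wedge} remain strict, and
\[
2u+w=26-t-20e^{-t}+\eps\bigl(2\alpha e^{-t}+10te^{-t}+\beta\bigr)+O(\eps^2).
\]
The bisector of $a_3$ and $a_4$ is the line $2u+w=25-\log20$. This value is the maximum of the leading term, attained only at $t=\log20$. At that time the coefficient of $\eps$ is $\alpha/10+\beta+\frac12\log20$. It is positive at $(1,0)$ and negative at $(1.8,-2)$.

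Along the second sequence, the orbit therefore stays in the cell of $a_3$ up to $t=4$, with $\dot w=-1$. Along the first, it enters the cell of $a_4$ at time $\log20+o(1)$, with $u=9.5+o(1)$. There $2\dot u+\dot w>1$. So the orbit remains in that cell for a time bounded away from zero, with $\dot w<-1.4$. The two sequences have different limits shortly after $t=\log20$.
\end{proof}

\section{Failure of the flow limit for two finite sets}\label{sec:finite}

The example in Theorem~\ref{thm:planar} rests on an exact tangency. In the setting (FF) the failure is stable under perturbation, and it survives averaging over the starting point. Here we use the solution time
\[
t^*(\eps):=\inf\{k\eps: a_k=b_k\}.
\]
It equals the gap hitting time of \cite{Lal} for every sufficiently small tolerance. For each $\eps$, ties occur only from a null set of starting points.

\begin{theorem}[Oscillating solution times]\label{thm:finite}
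Let $N\ge3$. There are a ball $U\subset\R^3$, a number $T>0$, and a nonempty open set of configurations of eight points in $\R^3$ such that the sets
\[
A=\{p_1,p_2,p_3,z\},\qquad B=\{p_1',p_2',p_-',p_+',z\}
\]
formed from any of these configurations have the following properties.
\begin{enumerate}[(i)]
\item For all small $\eps$, every RRR orbit from $U$ finds the solution $z$, and $t^*(\eps)$ is uniformly bounded.
\item There are sequences $\eps_j,\eps_j'\downarrow0$ such that, if $x_0$ has any density on $U$, then for all large $j$,
\begin{gather*}
\Prob\bigl(t^*(\eps_j)\le T\bigr)\ge1-\tfrac1N,\qquad
\Prob\bigl(t^*(\eps_j')\ge NT\bigr)\ge1-\tfrac1N,\\
\mathbb E\,t^*(\eps_j')\ge N\,\mathbb E\,t^*(\eps_j).
\end{gather*}
\item For every $\tau>0$, there is a set of starting points of positive measure from which $x^\eps$ does not converge uniformly on $[0,\tau]$.
\end{enumerate}
\end{theorem}

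The orbits first spiral into a junction line and then spiral out of it, so the final phase of the spiral records $\log\eps$. The cyclic switching is of the kind found by Shapley for fictitious play \cite{Shapley}. Log-periodic dependence on a regularization parameter was studied by Drivas and Mailybaev \cite{DrivasMailybaev} for equations with an isolated non-Lipschitz point.

\begin{proof}
We choose a large $\Lambda$, then a much larger $D$, then the open set, and finally take $\eps$ small. The letters $c,C$ denote positive absolute constants. Indices are taken modulo $3$.

\emph{Step 1 (the configuration).}
Put
\[
v_1=(1,2,0),\quad v_2=(0,1,2),\quad v_-=(2,\tfrac12,1),\quad v_+=(1+\Lambda^{-1},0,1),
\]
\[
p_i=De_i,\quad p_1'=p_1+v_1,\quad p_2'=p_2+v_2,\quad p_\pm'=p_3+v_\pm,\quad z=\tfrac{D+1}3(2,2,-1).
\]
The points of $A$ nearest to $x$ are those that maximize
\[
f_a(x):=D^{-1}\bigl(\ip{a}{x}-\tfrac12\|a\|^2+\tfrac12D^2\bigr).
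\]
Write $f_i:=f_{p_i}$, which is the $i$th coordinate of $x$. Define
\[
\varphi:=\tfrac13(2f_1+2f_2-f_3)-\max_if_i,\qquad
\ell(x):=\tfrac12\|2p_3-x-p_-'\|^2-\tfrac12\|2p_3-x-p_+'\|^2 .
\]
On $\Ball(0,\Lambda^2)$ we have $f_z-\max_if_i=\varphi-1+O(\Lambda^2/D)$. So, on this ball, $z$ is the unique nearest point where $\varphi\ge2$, and is not a nearest point where $\varphi\le\frac12$.

For $a\in A$, $b\in B$ and $x$ in the same ball, $\|2a-x-b\|$ equals $D+O(\Lambda^2)$ if $\|a-b\|\le3$. Otherwise it is at least $\sqrt{7/3}\,D-O(\Lambda^2)$. Hence the problem is solved as soon as $z$ is selected from $A$. Until then, inside the ball, RRR agrees with the following \emph{free iteration}. Select an index $i$ that maximizes $f_i$. Move with velocity $v_i$ if $i\in\{1,2\}$. If $i=3$, use $v_-$ where $\ell<0$ and $v_+$ where $\ell>0$, and either one where $\ell=0$.

We have $\ell=(1-\Lambda^{-1})f_1+\frac12f_2+\ell(0)$ with $|\ell(0)|\le C$. It increases at rate at least $\frac12$ along each of the four velocities. The equations $f_1=f_2=f_3$ and $\ell=0$ have uniformly independent gradients. They determine a point $x^\circ$ with $\|x^\circ\|\le C$.

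While index $i$ is selected, put $g:=f_i-f_{i+1}$ and $g':=f_i-f_{i-1}$. Then $g$ decreases at a rate $\mu$ and $g'$ increases at a rate $\nu$, where
\[
(\mu,\nu)=(1,1)\ \text{ for }v_1,v_2,\qquad(1,\tfrac12)\ \text{ for }v_-,\qquad(\Lambda^{-1},1)\ \text{ for }v_+ .
\]

Now let the eight points vary in a small neighborhood. Define $f_a,\varphi,\ell,x^\circ$ by the same formulas, and the velocities as the corresponding differences of points. If the neighborhood is small enough, the description of RRR on $\Ball(0,\Lambda^2)$ remains valid, $\ell$ increases at rate at least $\frac14$, and each rate $\mu,\nu$ changes by at most one percent. The product of the ratios $\nu/\mu$ over $v_1,v_2,v_-$ is then at most $\frac23$. The product over $v_1,v_2,v_+$ is a number $\widehat\Lambda\in[0.9\Lambda,1.1\Lambda]$.

\emph{Step 2 (one leg).}
A \emph{leg} of a free orbit is a maximal run of steps with one velocity. After its first step $g'>0$, so a leg with index $i$ is followed by a leg with index $i+1$. The only possible exception is a single direct change from $v_-$ to $v_+$. Any other leg, with initial values $g,g'$, has a duration $s\ge\eps$ with $g\le\mu s\le g+\mu\eps$. The next leg starts with
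\begin{equation}\label{eq:leg}
g'_{\rm new}=\mu s-g\in[0,\mu\eps],\qquad g_{\rm new}=g'_{\rm new}+g'+\nu s .
\end{equation}
In particular,
\begin{equation}\label{eq:leg2}
0\le g_{\rm new}-\frac\nu\mu\,g\le g'+(\mu+\nu)\eps .
\end{equation}
Call $\max_if_i-\min_if_i$ the \emph{spread}. During a leg it is at most $\max(g,g_{\rm new})$. The function $\varphi$ is at most one third of the spread, and $\varphi\le0$ whenever index $3$ is selected.

\emph{Step 3 (the inward spiral).}
Suppose the initial spread is $r\le1$. Before $v_+$ is used, \eqref{eq:leg} and \eqref{eq:leg2} bound the duration and the spread of the $j$th leg by $C((2/3)^{j/3}r+\eps)$. After $O(\log(1/\eps))$ legs, which take total time at most $C$, the spread remains below $C\eps$.

Let $U$ be a ball of small absolute radius centered at $-s_0(1,1,1)$, where $s_0$ is a large absolute constant. For orbits from $U$, the spread stays below $1$, and it falls below $C\eps$ while $\ell$ is still negative. From then on, legs with velocity $v_1$ or $v_2$ have at most $C$ steps until $v_+$ is used. The first index $k_0$ at which $v_+$ is used therefore satisfies
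\[
k_0\eps\le C,\qquad\|x_{k_0}-x^\circ\|\le C\eps .
\]
Since $\ell$ increases strictly, $v_-$ is never used again.

Put $\alpha_0:=(f_3-f_1)(x_{k_0})\in[0,C\eps]$, and let $\kappa>0$. If $\alpha_0<\kappa\eps$, then $x_{k_0}\in x^\circ+\eps S$, where $S$ is the intersection of a fixed ball with a slab, and has volume at most $C\kappa$. Hence $x_0\in x^\circ+\eps(S+\Gamma)$, where $\Gamma$ is the lattice generated by $v_1,v_2,v_-$. Its covolume is close to $8$, so this periodic set has density at most $C\kappa$. Approximating the density of $x_0$ in $L^1$ by continuous functions gives
\begin{equation}\label{eq:phase}
\limsup_{\eps\downarrow0}\Prob(\alpha_0<\kappa\eps)\le C\kappa .
\end{equation}

\emph{Step 4 (the outward spiral).}
Let $t_0=k_0\eps<t_1<\cdots$ be the starting times of the legs with velocity $v_+$, and let $\alpha_j$ be the value of $g$ at $t_j$. By \eqref{eq:leg} and \eqref{eq:leg2}, we have $\alpha_1\ge c\eps$ and $\widehat\Lambda\alpha_j\le\alpha_{j+1}\le\widehat\Lambda\alpha_j+C\eps$. Therefore
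\begin{equation}\label{eq:growth}
\widehat\Lambda^j\alpha_0\le\alpha_j\le C\eps\widehat\Lambda^j .
\end{equation}
The same formulas bound the duration of $[t_{j-1},t_j]$, and the spread on it, by $C\alpha_j$. Summing gives $t_j\le C+C\alpha_j$. At the start of the leg with velocity $v_2$ in this interval, $\varphi=(g-2g')/3\ge\alpha_j/4-C\eps$. Hence
\begin{equation}\label{eq:capture}
\alpha_j\ge10\quad\Longrightarrow\quad\varphi\ge2\ \text{ at some iterate before time }C\alpha_j .
\end{equation}
The first $\alpha_j$ that is at least $10$ is at most $C\Lambda$. Up to time $C\Lambda$ the orbit stays in $\Ball(0,\Lambda^2)$. So $t^*(\eps)\le C\Lambda$, which proves (i).

\emph{Step 5 (fast and slow step sizes).}
Let $\eps_j:=10\Lambda^{1/2}\widehat\Lambda^{-j}$. If $\alpha_0\ge\Lambda^{-1/2}\eps_j$, then \eqref{eq:growth} gives $10\le\alpha_j\le C\Lambda^{1/2}$. By \eqref{eq:capture}, $\varphi$ reaches $2$ before time $T:=C\Lambda^{1/2}$. By \eqref{eq:phase}, the exceptional event has probability at most $C\Lambda^{-1/2}$ for large $j$. Since always $t^*\le C\Lambda$, we also get $\mathbb E\,t^*(\eps_j)\le C\Lambda^{1/2}$.

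Let $\eps_j':=c\widehat\Lambda^{-j}$, with $c$ so small that the spread is at most $1$ up to time $t_j$. Then $\varphi\le\frac13$ up to $t_j$, and $\varphi\le0$ during the next leg. If $\alpha_0\ge\Lambda^{-1/4}\eps_j'$, that leg lasts at least $c\Lambda\alpha_j\ge c\Lambda^{3/4}$. So, for large $j$, we have $t^*(\eps_j')\ge c\Lambda^{3/4}$ with probability at least $1-C\Lambda^{-1/4}$. Taking $\Lambda$ large in terms of $N$ proves (ii).

\emph{Step 6 (short time intervals).}
Take $x_0$ uniform on $U$. By Fatou's lemma, with probability at least $1-2/N>0$, both conditions on $\alpha_0$ in Step~5 hold for infinitely many $j$. For these $j$, the maximum of $\varphi$ over the free iterates up to time $T$ is at least $2$ for $\eps_j$ and at most $\frac13$ for $\eps_j'$. So the free orbits do not converge uniformly on $[0,T]$.

The free iteration commutes with the scaling $(x,\eps)\mapsto(x^\circ+\theta(x-x^\circ),\theta\eps)$. For small $\theta$ we have $\theta T\le\tau$, and the scaled orbits stay near $x^\circ$ up to time $\theta T$. There they are RRR orbits. This proves (iii).
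\end{proof}

\begin{remark}[Junctions and formulations]
Since $4v_1+5v_2+6v_-=16(1,1,1)$, Filippov solutions in this example travel along a triple junction for a positive time, and this persists under perturbation. So a null junction set need not be negligible in time, contrary to the last assertion of \cite[Theorem~4.8]{Lal}.

By (iii), kicks at times $\tau,2\tau,\dots$ cannot restore an almost everywhere flow limit. However, the same problem can be written in divide-and-concur form, with $A_1=A$, $A_2=B$ and $E_1=E_2=\Id$. By Lemma~\ref{lem:generic}, Theorems~\ref{thm:local} and~\ref{thm:global}(a) then apply for almost all weights. The existence of a flow limit thus depends on the formulation as well as on the problem.
\end{remark}

\section{Conclusion and outlook}

For a finite set and an affine subspace satisfying the angle condition, junctions do not obstruct the flow limit of RRR. Trajectories depend Lipschitz continuously on their mixed boundary data, and this yields uniqueness and first-order accuracy on a fixed time interval from almost every starting point (Theorem~\ref{thm:local}). An arbitrarily small perturbation extends the conclusion to all times and to solution times, and none is needed when no wall attracts (Theorem~\ref{thm:global}, Corollary~\ref{cor:time}). For two finite sets, a single junction can make the solution time depend on $\eps$ at every scale (Theorem~\ref{thm:finite}).

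\paragraph{Outlook.}
Theorem~\ref{thm:planar} shows that the kicks cannot be removed for every instance satisfying Assumption~\ref{ass:angle}. We have not determined whether they can be removed for almost every instance. That would require excluding exact coincidences along arbitrarily long itineraries with only finitely many parameters. Our method also leaves open the case of a principal angle equal to $\pi/4$, and the case in which the affine set is replaced by a curved one, as in bit retrieval.

\end{document}
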